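# Near Bayes-Optimal Behavior for Every Prior from Posterior Means Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long an efficient agent must explore before it acts almost as well as the Bayes-optimal agent. Kawaguchi and Sato gave a bound of Õ(S²A²H⁵/(δε³)) steps for priors satisfying a convergence condition, with belief updates eventually stopped. We propose an algorithm that also reads only posterior means, but needs neither restriction. For every prior and every ε ≤ H/√S, in an environment drawn from that prior, it is ε-close to Bayes-optimal on all but Õ(S^{3/2}AH²/ε) steps. This is sublinear in the number S²A of model parameters. The algorithm also survives a wrong prior. For any ε ≤ ε₀ ≤ H/√S, it makes Õ(SAH³/(εε₀)) Bayesian mistakes while attaining the minimax PAC-MDP bound at accuracy ε₀ in every environment. We prove that this trade-off is optimal up to logarithmic factors, even for agents with unlimited computation.

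## 1 Introduction

An agent in reinforcement learning (RL) must divide its time between gathering information and using it. Bayesian RL settles this division in principle by planning over future beliefs [Duff, 2002]. Such planning is rarely tractable, and tree-search approximations [Asmuth and Littman, 2011] can take time exponential in the horizon.

A cheaper approach is to plan optimistically in the posterior mean model. Let S and A be the numbers of states and actions, H the effective horizon, and δ the failure probability. For independent Dirichlet priors, BEB [Kolter and Ng, 2009] is ε-close to Bayes-optimal on all but Õ(SAH⁶/ε²) steps, and BOLT [Araya-López et al., 2012] on all but Õ(SAH⁴/ε²). PFEE [Kawaguchi and Sato, 2013] addresses general priors that are *non-misleading*, meaning that the sequence of posterior means settles quickly. With its parameters substituted, their Theorem 1 gives Õ(S²A²H⁵/(δε³)).

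One can instead compete with the optimal policy of the true environment, which is the PAC-MDP criterion. Ma and Lee [2025] obtain Õ(SAH³/ε² + S²AH²/ε) steps for this criterion. The first term is unavoidable [Lattimore and Hutter, 2012].

In this paper, we obtain Õ(S^{3/2}AH²/ε) for every prior, including priors that correlate different state-action pairs. For ε ≪ H/√S, this is below both terms of the PAC-MDP bound. We also determine the optimal trade-off between near-Bayesian behavior and protection against a wrong prior.

## 2 Method

We consider a Markov decision process (MDP) with discount factor γ ≥ 1/2 and put H = 1/(1−γ). A state-action pair x = (s,a) produces an outcome (r,s′) with r ∈ [0,1], from a known set of at most K outcomes. We take K ≥ S. Thus K = S for known rewards, as in the bounds above, and K = 2S for unknown Bernoulli rewards. A *model* θ gives the outcome distributions P_θ(x).

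All values are multiplied by 1−γ, so that they lie in [0,1]. For a kernel P and a function f on states, write

$$Pf(x)=E_{P(x)}f(s'),\qquad T_Pf(x)=E_{P(x)}[(1-\gamma)r+\gamma f(s')],\qquad \partial_Pf(x)=f(s)-\gamma Pf(x).$$

Let T_θ be the operator of P_θ and V_θ the optimal value in θ. Put Δ_θ(x) = V_θ(s) − T_θV_θ(x) ≥ 0.

### 2.1 Bayesian Reinforcement Learning

A prior is any distribution b₀ on models, and b_t is the posterior at time t. The Bayes-optimal value is

$$V^*(b,s)=\sup_\pi V^\pi(b,s),\qquad V^\pi(b,s)=E_{\theta\sim b}V^\pi_\theta(s),$$

where π may depend on the whole history. As in [Kakade, 2003], we evaluate the agent's actual continuation 𝒜_t from time t, including its later learning.

- Step t is a **Bayesian ε-mistake** if $V^{\mathcal A_t}(b_t,s_t)<V^*(b_t,s_t)-\epsilon/H$.
- Step t is a **true ε₀-mistake** in θ if $V_\theta^{\mathcal A_t}(s_t)<V_\theta(s_t)-\epsilon_0/H$.

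Division by H keeps ε and ε₀ in the usual units. Mistakes are counted over the entire infinite run.

### 2.2 Exploitation plus Exploration Bonus

BEB, the variance bonus of [Sorg et al., 2010], and PFEE all add a bonus to the posterior mean model. PFEE sees the belief only through its means, and we keep this restriction.

Some link between the prior and the environment is then necessary, and settled means do not provide one. Suppose that action i ∈ {1,2} stays at the initial state with probability 1/2 and otherwise leads to u_i. From u_i the agent moves to y_{i,ξ_i}, where ξ₁ and ξ₂ are unknown independent fair bits. Under prior number j, state y_{j,ξ_j} leads to an absorbing state of reward 1, and y_{j,1−ξ_j} leads to one of reward 0. For i ≠ j, these destinations are exchanged.

The two priors have the same means. In an environment where both actions always stay, neither posterior moves, so both priors are non-misleading. Yet the wrong action loses γ³/2 ≥ 1/16 in Bayesian value. An agent that sees only means therefore errs at every step under at least one of the priors.

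For this reason, our Bayesian guarantee concerns environments drawn from the prior. A second guarantee covers every fixed environment.

Our construction builds on several known ideas:

- Lee and Oh [2025] showed that a 1/n bonus gives approximate optimism. The first part of Lemma 2 adapts their argument.
- Upper and lower value estimates appear in [Dann et al., 2019], and reference values in [Zhang et al., 2020].
- Lemma 1 combines the doubling profiles of [Zhang et al., 2024] with a block version of the leave-one-state-out argument of [Agarwal et al., 2020].
- We sum variances along trajectories as in [Lattimore and Hutter, 2012], and use an entropy budget as in [Russo and Van Roy, 2016].

### 2.3 Audited Exploration Bonus

We call our algorithm Audited Exploration Bonus (AEB). Given ε ≤ ε₀ ≤ H/√K and δ ∈ (0,1), set

$$\lambda=\frac{c_0\epsilon_0}{H},\quad \rho=\Big(\frac{\epsilon\delta}{SAH^2}\Big)^{C_1},\quad \ell=C_2\log\frac1\rho,\quad \beta=\frac{\ell^2}{\lambda},\quad m=\Big\lceil H\log\frac1\rho\Big\rceil,\quad \Lambda=S^{3/2}A\ell^3 .$$

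We first fix a small absolute constant c₀ ≤ 1/70, then a large C₂, and then a large C₁. In particular, S ≤ K ≤ λ⁻². The letter C and the sign ≲ refer to absolute constants independent of these three. The notation Õ hides powers of ℓ and absolute constants.

The observations at each pair are divided into consecutive *batches* of sizes 2, 4, …, 2^J, where ρ⁻² ≤ 2^J < 2ρ⁻². The last completed batch at x is *current*. It has size n(x) and empirical distribution $\hat P(x)$. Initially, a fictitious batch with n = 1 and arbitrary $\hat P$ is current. Write $\hat T=T_{\hat P}$.

Time is divided into *episodes*, without any reset of the state. After each step, the episode ends if that step completed a batch or an independent coin of probability 1/H succeeds.

For a nonnegative quantity defined at each pair in each episode, take its largest value so far during each batch's period as the current batch. The sum of these maxima over all pairs and batches is its *running total*.

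At the start of an episode, AEB reads the posterior mean kernel $\bar P$ and does the following.

**1. Bracket.** Use the grid of multiples of 1/G in [0,1], where G = ⌈H/λ⌉. Let U be the greatest fixed point of the first map below, rounded up to the grid. Let L be the least fixed point of the second, rounded down:

$$V\mapsto\min\{1,\max_a(\hat TV+\beta/n)\},\qquad V\mapsto\max\{0,\max_a(\hat TV-\beta/n)\}.$$

Iteration from 1 and from 0 computes them and shows that L ≤ U. Let π^U maximize $\hat TU+\beta/n$, and put $\overline V=U+\lambda$.

A state is *settled* if U − L ≤ 64λ. Put g = 0 on settled states and g = U − L + 2λ elsewhere. A function is *admissible* if it lies in $[\overline V-70\lambda,\overline V]$ on settled states and equals $\overline V$ elsewhere.

**2. Plan.** Starting from $\overline V$, apply the following update m times on the settled states:

$$W(s)\leftarrow \operatorname{clip}_{[\overline V(s)-70\lambda,\ \overline V(s)]}\ \max_a\Big(T_{\bar P}W+\frac\beta n+2\hat Pg\Big)(s,a).\tag{1}$$

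The iterates decrease, and one more update would change W by at most ρ. Let π^W be greedy in (1) for the final W.

**3. Audit.** Put $w=\beta/n+\hat Pg+\bar Pg+\rho$ and $\bar\kappa=n(\bar Pg-2\hat Pg)_+$. The audit passes if the running total of $\bar\kappa$ is at most Λℓ³ and there is an admissible *certificate* W′ with

$$W'(s)\le(\hat TW'+\ell w)(s,\pi^W(s))\quad\text{at every settled }s.\tag{2}$$

**4. Act.** If the audit passes, the agent is *trusting* and follows π^W until it meets an unsettled state. From that state onward, it is *cautious* and follows π^U for the rest of the episode. If the audit fails, it is cautious for the whole episode.

Condition (2) is a linear program. Each step therefore takes time polynomial in S, A, K, H, 1/ε and log(1/δ), apart from obtaining the means. The proofs allow the means to be rounded within ρ³ in total variation.

## 3 Theoretical Results

We first show that the plan is optimistic for the Bayesian value, and then bound the cost of following it. Intuitively, the error from ignoring future beliefs is a product of two factors. The uncertainty of a backup is about 1/√n once the value is known to within λ. The movement of the belief is about √(K/n). Their product is the order √K/n that the bonus must cover.

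Four lemmas make this precise. Their proofs are in Appendix A. Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$ be the squared Hellinger distance. For a model θ, put

$$\varphi_\theta=\tfrac\lambda4(1-V_\theta^2),\qquad f_\theta=\operatorname{clip}_{[0,3]}(2U-L-V_\theta-\varphi_\theta+\lambda/2),$$

$$\kappa(x)=n\max_{f\in\{f_\theta,\,g\}}\Big(|(\hat P-P_\theta)f|-\tfrac18\operatorname{Var}_{P_\theta}f\Big)_+ .$$

Since Var g ≤ 3P_θg,

$$\hat Pg\le2P_\theta g+\kappa/n,\qquad P_\theta g\le2\hat Pg+2\kappa/n.\tag{3}$$

**Definition 1.** *Let σ_θ²(x) be the variance of (1−γ)r + γV_θ(s′) under P_θ(x). A model θ is* **plausible** *if the running total of κ is at most Λ, and every batch so far satisfies*

$$|(\hat T-T_\theta)V_\theta|\le\sigma_\theta\sqrt{\ell/n}+\ell/n,\qquad h^2(\hat P,P_\theta)\le K\ell/n.\tag{4}$$

The set of plausible models shrinks over time and is constant within an episode.

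**Lemma 1.** *In every environment θ, whatever means are reported, θ remains plausible forever with probability at least 1−ρ⁷.*

In Lemmas 2 to 5, all quantities of one episode are held fixed.

**Lemma 2.** *If θ is plausible, then $L-\lambda\le V_\theta\le\overline V$. Moreover, if π^U is run in θ from s, then for every stopping time τ,*

$$2(U-L)(s)+V_\theta(s)-V_\theta^{\pi^U}(s)\le64\lambda+64\,E\Big[\sum_{k<\tau}\gamma^k\frac{\beta+\kappa}{n}(x_k)+\gamma^\tau\Big].$$

For admissible F and plausible θ, let F_θ equal F on settled states and V_θ elsewhere. Lemma 2 gives 0 ≤ F − F_θ ≤ g and |F_θ − V_θ| ≤ 70λ. Define

$$D(x)=F(s)-\hat TF(x),\qquad e_\theta=(T_\theta-\hat T)F_\theta .$$

At a settled state we then have

$$D-e_\theta\ \le\ F(s)-T_\theta F_\theta\ \le\ D-e_\theta+\hat Pg.\tag{5}$$

**Lemma 3.** *For admissible F and plausible θ, there is a function Ψ_θ on states, with values in [0,C], with the following property. At every pair x with a settled state, and for every P with $h^2(P(x),\hat P(x))\le K\ell/n$,*

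$$\frac n\ell e_\theta^2\le\partial_P\Psi_\theta+\frac C\lambda\Big(D_++\hat Pg+\frac\beta n\Big).$$

Partition the models into cells in which each kernel entry varies by at most ρ/(CKH). The logarithm of the number of cells is O(SAKℓ). For a belief μ, let μ^Z be the induced distribution of the cell.

**Lemma 4.** *Let F be admissible, and let μ and ν be beliefs on plausible models. Put*

$$d=h(\mu^Z,\nu^Z),\qquad \bar e=E_\nu e_\theta,\qquad c=(D-\bar e)_++\hat Pg+\beta/n .$$

*Draw θ from μ and run any policy. For every stopping time τ no later than the first visit to an unsettled state,*

$$\Big|E\sum_{k<\tau}\gamma^k(e_\theta-\bar e)(x_k)\Big|\le\frac14E\sum_{k<\tau}\gamma^kc(x_k)+\frac\lambda4d^2+CH\rho .$$

We will repeatedly use the telescoping identity

$$f(s_0)=E_\theta\Big[\sum_{k<\tau}\gamma^k(1-\gamma)r_k+\gamma^\tau f(s_\tau)\Big]+E_\theta\sum_{k<\tau}\gamma^k\big(f(s_k)-T_\theta f(x_k)\big).\tag{6}$$

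We can now prove optimism.

**Lemma 5.** *Take F = W in Lemma 4, and suppose that each $\bar P(x)$ is within ρ of $E_\nu P_\theta(x)$ in total variation. Then:*

*(a) V\*(μ,s) ≤ W(s) + λd²/4 + CHρ for every s;*

*(b) c ≲ w at (s,π^W(s)) for every settled s;*

*(c) a certificate exists.*

*Proof.* We have $T_\theta W-\hat TW-e_\theta=\gamma(P_\theta-\hat P)(W-W_\theta)$. Averaging over ν gives

$$-\hat Pg-C\rho\le T_{\bar P}W-\hat TW-\bar e\le\bar Pg+C\rho.\tag{7}$$

(a) Run any policy until the first time τ at which $W(s_\tau)=\overline V(s_\tau)$. All earlier states are settled. There, (1) and (7) give $D-\bar e\ge\beta/n+\hat Pg-C\rho$ for every action. Hence $D-\bar e\ge c/2-C\rho$.

At time τ, the remaining value in θ is at most V_θ(s_τ) ≤ W_θ(s_τ). Apply (6) to W_θ and use (5). The Bayesian value of the policy is at most

$$W(s)-E\sum_{k<\tau}\gamma^k(D-\bar e)(x_k)+E\sum_{k<\tau}\gamma^k(e_\theta-\bar e)(x_k).$$

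Lemma 4 now gives (a).

(b) Apply (a) with μ concentrated on one plausible θ. Since d² ≤ 2, we get $W\ge V_\theta-\lambda\ge\overline V-67\lambda$ on settled states. The lower clip in (1) is therefore inactive. For the greedy action,

$$W(s)\le T_{\bar P}W+\beta/n+2\hat Pg+\rho.$$

Together with (7), this gives $D-\bar e\le Cw$, and (b) follows.

(c) Put $v=(n/\ell)E_\nu e_\theta^2$ and $\bar\Psi=E_\nu\Psi_\theta$. Average Lemma 3 over ν with $P=\hat P$. We have $D_+\le(D-\bar e)_++|\bar e|$ and

$$C|\bar e|/\lambda\le C\sqrt{v\ell/n}\,/\lambda\le v/2+C'\beta/(\lambda n).\tag{8}$$

Thus $v\le2\partial_{\hat P}\bar\Psi+Cc/\lambda$. At greedy pairs, (b) gives

$$|\bar e|\le\frac\beta n+\frac\lambda\ell v\le\partial_{\hat P}\phi+Cw,\qquad\text{where }\phi=\frac{2\lambda}\ell\bar\Psi\in[0,\lambda].$$

Let W′ = W − ϕ on settled states and W′ = W elsewhere. This function is admissible, and

$$W'(s)-\hat TW'\le D-\partial_{\hat P}\phi\le Cw\le\ell w.\qquad\square$$

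Next we account for the cost of exploration. If the true model θ is plausible at time t, define the *charge*

$$q_t=\frac{\beta+\kappa+\bar\kappa}{n}(x_t)\,\mathbf 1\{n(x_t)<2^J\}+\mathbf 1\{\text{step }t\text{ completes a batch}\},$$

omitting $\bar\kappa$ if the audit failed. If θ is implausible, put q_t = 0. A batch of size n < 2^J is current for at most 2n visits. Hence, on every run,

$$\sum_tq_t\le q_{\rm tot}:=2(SAJ\beta+\Lambda+\Lambda\ell^3)+SAJ=\tilde O(SA/\lambda).\tag{9}$$

Let Q_t be the sum of the charges in [t,t+m) that belong to the episode of t. Put R_t = E_θ[Q_t | history at t] + Hρ. Let π_t be the policy that follows the rules of the present episode forever, starting in its present mode. Finally, put $d_t=h(b_t^Z,b_{t_0}^Z)$, where t₀ is the start of that episode.

**Lemma 6.** *(a) If θ is plausible, then $V_\theta(s_t)-V_\theta^{\pi_t}(s_t)\lesssim\lambda+\ell R_t$. If s_t is also unsettled, then $\lambda+V_\theta(s_t)-V_\theta^{\pi_t}(s_t)\lesssim R_t$.*

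*(b) Suppose that $\bar P$ is the mean of $b_{t_0}$, and that $b_{t_0}$ and $b_t$ each give mass at least 1−ρ³ to plausible models. If the agent is trusting or s_t is unsettled, then*

$$V^*(b_t,s_t)-V^{\pi_t}(b_t,s_t)\lesssim E_{\theta\sim b_t}R_t+\lambda d_t^2 .$$

*Proof.* Run π_t in a plausible θ, numbering steps from 0. Let τ be the number of steps taken when a batch is first completed, capped at m. The agent reaches a step k < τ of this run within its episode exactly when k independent coins fail. This has probability γ^k. Also, γ^m ≤ ρ, and the terms omitted from the charge at n = 2^J are at most ρ. Therefore

$$E\Big[\sum_{k<\tau}\gamma^k\frac{\beta+\kappa+\bar\kappa}n(x_k)+\gamma^\tau\Big]\lesssim R_t,\tag{10}$$

with the same convention for $\bar\kappa$.

For a cautious agent, Lemma 2 now proves the first claim of (a). At an unsettled state, U − L > 64λ cancels the term 64λ in that lemma, which proves the second claim. Averaging proves (b) at unsettled states, because V\*(b,s) ≤ E_bV_θ(s).

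Suppose that the agent is trusting. Let τ′ be the earlier of τ and the first visit to an unsettled state. On {τ′ < τ}, apply Lemma 2 from time τ′, with the same cancellation and g ≤ 2(U−L). On {τ′ = τ}, use the term γ^τ in (10). This shows that $E\gamma^{\tau'}g(s_{\tau'})\lesssim R_t$. With (5) and (6), it also shows that every admissible F satisfies

$$F(s_t)-V_\theta^{\pi_t}(s_t)\le E\sum_{k<\tau'}\gamma^k(D-e_\theta+\hat Pg)(x_k)+CR_t.\tag{11}$$

By (3), $w\le6P_\theta g+(\beta+3\kappa+\bar\kappa)/n+\rho$. Since g vanishes before τ′, the expected discounted sum of P_θg is at most $2E\gamma^{\tau'}g(s_{\tau'})$. Thus

$$E\sum_{k<\tau'}\gamma^kw(x_k)\lesssim R_t.\tag{12}$$

For (a), take F = W′, so that D ≤ ℓw. Lemma 3 with P = P_θ gives

$$|e_\theta|\le\frac\beta n+\frac\lambda\ell\cdot\frac n\ell e_\theta^2\le\frac\lambda\ell\partial_{P_\theta}\Psi_\theta+C\ell w .$$

In (11), the Ψ_θ term telescopes to at most λ. Now use (12) and V_θ ≤ W′ + 70λ.

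For (b), let μ and ν be b_t and $b_{t_0}$ conditioned on plausibility. Conditioning changes values and means by at most ρ³, and d² ≤ 2d_t² + Cρ. Take F = W and average (11) over μ. Its summand is at most $c-(e_\theta-\bar e)$. Lemmas 4 and 5(b), together with (12), give

$$W(s_t)-V^{\pi_t}(\mu,s_t)\lesssim E_\mu R_t+\lambda d^2.$$

Adding Lemma 5(a) completes the proof. □

We also need a standard tail bound of Khas'minskii type. Write E_t for expectation given the history at t. If an adapted sequence y_t ≥ 0 satisfies $E_t\sum_{u\ge t}y_u\le N$ for all t, then

$$\Pr\Big(\sum_ty_t>2jN\Big)\le2^{-j}\qquad(j=1,2,\dots).\tag{13}$$

To see this, apply Markov's inequality at each time the partial sum first exceeds a multiple of 2N.

**Theorem 1.** *For ε ≤ ε₀ ≤ H/√K, AEB has both of the following properties.*

*(i) For every prior b₀, if θ is drawn from b₀, then with probability at least 1−δ the number of Bayesian ε-mistakes is*

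$$\tilde O\Big(\frac{SAH^3}{\epsilon\,\epsilon_0}\Big).$$

*(ii) For every environment θ, whatever means are reported, with probability at least 1−δ the number of true ε₀-mistakes is*

$$\tilde O\Big(\frac{SAH^3}{\epsilon_0^2}\Big).$$

*Proof.* We work in the belief MDP for (i) and in θ for (ii). In either case, the loss of a policy is the expected discounted sum of its nonnegative Bellman gaps, and is at most 1.

Let Γ_t be the loss of π_t. By the coin argument for (10), the agent's expected sum of Bellman gaps over the rest of the episode is at most Γ_t. Let σ be a stopping time. Split the future into episodes, stopping at the first episode start at or after min(t+m,σ). For t < σ, this gives

$$\operatorname{loss}(\mathcal A_t)\le\Gamma_t+E_t\sum_{\substack{t<u<\min(t+m,\sigma)\\u\text{ starts an episode}}}\gamma^{u-t}\Gamma_u+\rho+\Pr{}_t(\sigma<\infty).\tag{14}$$

Put $\bar Q_t=E_t\sum_{t\le u<t+2m}q_u$. By (9),

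$$E_t\sum_{u\ge t}\bar Q_u\le2m\,q_{\rm tot}.\tag{15}$$

*Part (ii).* Let σ be the first time θ is implausible. By Lemma 1 and Doob's inequality, Pr_t(σ<∞) ≤ ρ for all t, except with probability ρ⁶. On this event σ = ∞.

The expected discounted number of episode starts in (14) is at most $1+\bar Q_t$. Indeed, coins contribute at most 1, and completed batches are charged. Lemma 6(a) therefore gives

$$\operatorname{loss}(\mathcal A_t)\le C\lambda+C\ell(\bar Q_t+mH\rho).$$

By the choice of c₀ and C₁, a mistake requires $\bar Q_t\gtrsim\lambda/\ell$. Apply (13) to the indicators of this inequality, using (15). There are Õ(Hq_tot/λ) = Õ(SAH/λ²) such steps with probability at least 1−δ/2.

*Part (i): the audits pass.* Let ℰ be the event of Lemma 1. Let σ be the first time that Pr_t(ℰᶜ) > ρ³ or an audit fails. The former ever happens with probability at most ρ⁴. Until it does, certificates exist by Lemma 5(c).

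For a pair x and batch j, let κ^{x,j} be the eventual maximum of κ(x) while j is current, or 0 if it never is. Put $Y_t^{x,j}=E_t[\kappa^{x,j}\mathbf 1_{\mathcal E}]$. These nonnegative martingales sum to at most Λ. By (3), $\bar\kappa(x)\le2Y_t^{x,j}+1$ at each episode start with Pr_t(ℰᶜ) ≤ ρ³.

Integrating Doob's inequality gives

$$E_t\sup_{u\ge t}Y_u^{x,j}\le1+Y_t^{x,j}\log\Lambda.$$

Hence (13), with N = 2Λℓ, applies to the increments of $\sum_{x,j}\max_{u\le t}Y_u^{x,j}$. That sum is O(Λℓ²), below the audit threshold, except with probability ρ⁴. Thus Pr(σ<∞) ≤ 2ρ⁴. Except with probability 2ρ³, we have Pr_t(σ<∞) ≤ ρ for all t, and in particular σ = ∞.

*Part (i): cautious steps.* Before σ, an episode becomes cautious only at an unsettled state. At such an entry time t, Lemma 6(a) gives E_tQ_t ≳ λ. Different entries use disjoint charges, and each starts a cautious stretch of expected length at most H. From any time, the expected number of remaining cautious steps before σ is therefore O(H + Hq_tot/λ). By (13), there are Õ(SAH/λ²) of them with probability at least 1−δ/3. We count all of them as mistakes.

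*Part (i): trusting steps.* At an episode start, d_u = 0. Hence (14) and Lemma 6(b) give

$$\operatorname{loss}(\mathcal A_t)\lesssim\bar Q_t+\lambda d_t^2+mH\rho.\tag{16}$$

It remains to sum d_t². If u₀ starts the episode of u, convexity gives $d_u^2\le E_uh^2(b_{u+1}^Z,b_{u_0}^Z)$. An independent coin ends the episode after step u with probability 1/H. Thus $E_t\sum_{u\ge t}d_u^2$ is at most H times the expected sum of h² between the cell distributions at consecutive episode starts.

The present episode contributes at most 2 to that sum. For later episodes, h² is at most the Kullback–Leibler divergence, whose expectation is the expected decrease in the entropy of the cell. Consequently,

$$E_t\sum_{u\ge t}\lambda d_u^2\lesssim\lambda HSAK\ell\le HSA\ell/\lambda .$$

By (16), a mistake requires $\bar Q_t+\lambda d_t^2\gtrsim\epsilon/H$. By (13) and (15), there are Õ(SAH²/(λε)) such steps with probability at least 1−δ/3. Since ε ≤ ε₀, this bound also covers the cautious steps. □

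Taking ε₀ = H/√K gives the following.

**Corollary 1.** *For every prior and every ε ≤ H/√K, in an environment drawn from the prior, AEB makes Õ(√K·SAH²/ε) Bayesian ε-mistakes with probability at least 1−δ. For known rewards or unknown Bernoulli rewards, this is Õ(S^{3/2}AH²/ε).*

For larger ε, running AEB at accuracy H/√K gives Õ(KSAH).

Part (i) also tolerates misspecification. If the environment's law has density at most B with respect to b₀, use δ/B in place of δ. This costs only powers of log B. In particular, it covers every fixed environment with prior mass at least 1/B.

## 4 Lower-Bound Results

In place of a benchmark experiment, we give a family of environments on which the trade-off in Theorem 1 cannot be improved. Kolter and Ng [2009] showed that quickly decaying bonuses conflict with PAC-MDP behavior. The next theorem applies to all agents. It uses delaying states as in [Lattimore and Hutter, 2012] and a tree as in [Domingues et al., 2021].

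**Theorem 2.** *There is an absolute c₁ > 0 with the following property. Let S ≥ 8, A ≥ 2, H ≥ log₂S, B ≥ 1, ε₀ ≤ c₁H and ε ≤ c₁ε₀/B³. There is a prior, with known rewards, such that no agent given this prior satisfies both of these conditions:*

- *In every environment, with probability at least 0.9, it makes at most B·SAH³/ε₀² true ε₀-mistakes.*
- *Under the prior, with probability at least 0.9, it makes at most c₁B⁻⁵SAH³/(εε₀) Bayesian ε-mistakes.*

With B polylogarithmic, this matches Theorem 1.

*Proof.* The agent starts in a waiting state y₀, which it leaves for y₁ with probability p/H per step. It leaves y₁ with probability 1/H per step for the root of a complete binary tree. Actions have no effect in either waiting state. In the tree, the first action goes left and all others go right. Take the largest tree with at most S−4 nodes, and leave spare states unreachable.

The M ∈ [SA/8, SA] leaf-action pairs are the *arms*. An arm leads to ⊕ with its success probability, and to ⊖ otherwise. Each of these two states returns to y₀ with probability 1/H per step, ending a *round*. Only ⊕ gives reward, equal to 1.

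Put η = 10⁸ε₀/H ≤ 1/4. In θ₀, one default arm has success probability 1/2 and all others have 1/2−η. For a non-default arm i, model θ_i raises that arm to 1/2+η. The prior is concentrated on θ₀.

*Few mistakes imply few suboptimal pulls.* The optimal values of ⊕ and ⊖ differ by 1/(1+γ) ≥ 1/2. Crossing the tree discounts by a factor of at least γ^H ≥ 1/4. At a waiting time t, let T be the next arrival at the root. The agent's loss is then at least ηξ_t/8, where

$$\xi_t=E_t\big[\gamma^{T-t}\mathbf 1\{\text{the next arm is suboptimal}\}\big].$$

Put p₀ = p and p₁ = 1. At y_j, we always have ξ_t ≤ p_j.

Let X_j be the time spent at y_j in one round, and let ω_j be the sum of γ^{T−t} over those steps. Then

$$\omega_1\ge\tfrac H2(1-\gamma^{X_1}),\qquad\omega_0\ge\tfrac H2\gamma^{X_1}(1-\gamma^{X_0}).$$

The geometric laws give $\Pr(1-\gamma^{X_j}<u)\le u$ and $\Pr(\gamma^{X_1}<u)\le2u$. Hence Pr(ω_j < u²H/2) ≤ 3u for u ∈ (0,1).

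Let 𝒢 be the event of at most N mistakes at accuracy ε′. Let Z count suboptimal pulls in the first R rounds. Sum ξ_t over the visits to y_j in these rounds, stopping before the number of mistakes exceeds N. The expected sum is at most Np_j + 8ε′R/(ηp_j). On 𝒢, each suboptimal round contributes its weight ω_j. Therefore

$$E[Z\mathbf 1_{\mathcal G}]\le\frac{2Np_j}{u^2H}+\frac{16\epsilon'R}{u^2H\eta p_j}+3uR.\tag{17}$$

*Behavior in θ_i.* Let N₀ = B·SAH³/ε₀² and R = ⌈2·10⁶N₀/H⌉. Then R is of order BM/η². Use (17) with j = 1, u = 1/100, N = N₀ and ε′ = ε₀. Its right side is at most 0.05R. By the first condition and Markov's inequality, arm i is pulled at least R/2 times with probability at least 0.8.

*Behavior in θ₀.* Choose u to be a small constant times 1/B, so that 21uR ≤ 10⁻⁴M/η². Set p = ε/(u³Hη), which is at most 1 by hypothesis. Put

$$N=u^3HR/p\gtrsim B^{-5}SAH^3/(\epsilon\epsilon_0).$$

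For small c₁, the second condition gives at most N mistakes with probability at least 0.9. With j = 0 and ε′ = ε, the right side of (17) equals 21uR. Hence some non-default arm i is pulled at most n\* = 0.002/η² times in the first R rounds with probability at least 0.8.

*Comparison.* Stop at the end of round R, or just before the outcome of pull ⌊n\*⌋+1 of arm i, whichever comes first. The divergence between the stopped histories in θ₀ and θ_i is at most 16η²n\* = 0.032. By Pinsker's inequality, arm i is pulled at most n\* times with probability at least 0.67 in θ_i. Since n\* < R/2, this contradicts the behavior in θ_i. □

## 5 Conclusion

We introduced AEB, which uses posterior means alone and never freezes the belief. For every prior and ε ≤ H/√S, it makes Õ(S^{3/2}AH²/ε) Bayesian mistakes in an environment drawn from that prior. If the prior is wrong, the same algorithm retains the minimax PAC-MDP bound at accuracy H/√S.

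Theorem 2 shows that the exponent 3/2 is optimal among agents with this protection. We have not shown that it is optimal for efficient agents that give up the protection. Extending Theorem 1 to ε₀ > H/√K would improve that case, and remains open.

## A Technical Proofs

This appendix proves Lemmas 1 to 4. Let the range of f have length at most M. The Cauchy–Schwarz and triangle inequalities give

$$|Pf-Qf|\le h(P,Q)\big(\sqrt{Pf^2}+\sqrt{Qf^2}\big),\tag{A1}$$

$$\operatorname{sd}_Qf\le\operatorname{sd}_Pf+Mh(P,Q),\qquad|Pf-Qf|\le2h(P,Q)\operatorname{sd}_Pf+Mh^2(P,Q).\tag{A2}$$

*Proof (of Lemma 1).* Draw all batches independently in advance. For each one, Bernstein's inequality gives the first part of (4), except with probability 2e^{−ℓ/2}. The method of types [Cover and Thomas, 2006, Theorem 11.2.1] states that

$$\Pr(\mathrm{KL}(\hat P\|P)>u)\le(n+1)^Ke^{-nu}.$$

Since h² ≤ KL, this gives the second part, except with probability e^{−ℓ/2}. Fictitious batches satisfy (4) trivially and have κ ≤ 3.

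For two fixed functions with values in [0,3], Bernstein's inequality gives Pr(κ > 6u) ≤ 4e^{−u}. Hence Ee^{κ/12} ≤ 5.

To handle functions that depend on the data, divide the states into at most ⌈√S⌉ blocks of size at most ⌈√S⌉. Fix a block ℬ and condition on all batches at states outside it.

We claim that U is determined by the counts n and its values on ℬ. Freeze those values, and let U′ be the greatest fixed point of the resulting map. This map uses no batch from ℬ. Since U is one of its fixed points, U′ ≥ U. By monotonicity, the original map sends U′ to a function at least U′. Thus U′ ≤ U, proving the claim. The argument for L is symmetric.

A *description* consists of:

- the order in which batches are completed, which is a word of length at most SAJ over the pairs;
- for each of the |ℬ|AJ batches in the block, a prefix of this word and grid values for U and L on ℬ.

The logarithm of the number of descriptions is

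$$O(SAJ\ell+|\mathcal B|^2AJ\ell)=O(SA\ell^2).$$

A fixed description assigns fixed functions f_θ and g to each batch of the block, so the resulting values of κ are independent. By the exponential Markov inequality and a union bound, their sum is O(SAℓ²) for all descriptions, except with probability e^{−ℓ}.

One description realizes all the maxima of the actual run. Summing over blocks bounds the running total by O(S^{3/2}Aℓ²) ≤ Λ. For large C₂, the failure probabilities sum to at most ρ⁷. □

*Proof (of Lemma 2).* Omit the subscript θ. Let $z=|(\hat T-T)V|$, and let $\hat\sigma^2$ be the empirical version of σ². By (4), (A2) and √K ≤ 1/λ,

$$z\le\hat\sigma\sqrt{\ell/n}+\frac{2\ell}{\lambda n}\le\frac\lambda8\hat\sigma^2+\frac{4\ell}{\lambda n}.$$

Convexity of the square gives

$$\hat\sigma^2\le(1-\gamma)+\gamma\hat PV^2-(\hat TV)^2\le\partial_{\hat P}(1-V^2)+2\Delta+2z.$$

Absorbing z yields $z\le\partial_{\hat P}\varphi+\Delta/2+\beta/n$. Thus every action satisfies

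$$\hat T(V+\varphi)-\beta/n\le(V+\varphi)(s)-\Delta/2,\tag{A3}$$

and an optimal action satisfies $\hat T(V-\varphi)+\beta/n\ge(V-\varphi)(s)$. Induction over the iterations defining L and U gives L ≤ V+φ and U ≥ V−φ. This proves the first claim. It also shows that the clip in f is inactive and f ≥ U−L.

At x = (s,π^U(s)), the definitions of U and L, together with (A3), give

$$f(s)+\frac\Delta2\le\gamma\hat Pf+\frac{4\beta}n+\frac{4\lambda}H\le\gamma Pf+\frac\gamma8\operatorname{Var}_Pf+\frac{\kappa+4\beta}n+\frac{4\lambda}H.$$

Let ψ(y) = y+y². On [0,3.5], its derivative lies in [1,8]. Also, ψ(γy) ≤ γψ(y) and ψ(Pf) + Var_P f = Pψ(f). Therefore

$$\partial_P\psi(f)+\Delta/2\le32(\beta+\kappa)/n+32\lambda/H .$$

Take the expected discounted sum up to τ. The claim follows from U−L ≤ ψ(f) ≤ 12 and

$$V(s)-V^{\pi^U}(s)\le E\Big[\sum_{k<\tau}\gamma^k\Delta(x_k)+\gamma^\tau\Big].\qquad\square$$

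*Proof (of Lemma 3).* Put

$$u=(F_\theta-V_\theta)/\lambda,\qquad \zeta=\sqrt{\ell/n}\,/\lambda,\qquad y=|e_\theta|\sqrt{n/\ell}.$$

Then |u| ≤ 70, $h(P_\theta,\hat P)\le\zeta$, and h(P,P_θ) ≤ 2ζ. Split F_θ into V_θ and λu. By (4) and (A2),

$$y\le\sigma_\theta+2\operatorname{sd}_{P_\theta}(\gamma u)+C\zeta.$$

Using V_θ = F_θ − λu and (A2) again, we obtain

$$y^2\le C\big(\operatorname{Var}_P(\gamma F_\theta)+\operatorname{Var}_P(\gamma u)+\zeta^2+1/H\big).\tag{A4}$$

Let v be either F_θ+70 or u+70, so that v ∈ [0,M] with M = 140. Note that $\lambda\partial_{P_\theta}u=F(s)-T_\theta F_\theta-\Delta_\theta$. By (5), both choices satisfy

$$\partial_{P_\theta}v\le\alpha:=(D_++\hat Pg)/\lambda+y\zeta+C/H.$$

By (A2), ∂_Pv ≤ α + 4ζ sd_P(γv) + Cζ². Moreover,

$$\operatorname{Var}_P(\gamma v)\le\gamma Pv^2-(\gamma Pv)^2\le\partial_P(M^2-v^2)+2M(\partial_Pv)_+ .$$

Absorbing the standard deviation by the arithmetic–geometric mean inequality gives

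$$\operatorname{Var}_P(\gamma v)\le2\partial_P(M^2-v^2)+C(\alpha+\zeta^2).$$

Insert this in (A4), and absorb yζ in the same way. Finally, ζ² ≤ β/(λn) and 1/H = ∂_P1. The lemma holds with Ψ_θ a fixed nonnegative combination of 1 and the two functions M²−v². □

*Proof (of Lemma 4).* Let μ_k be the posterior after k steps from μ, and put h_k = h(μ_k,μ).

*Movement of the belief.* If p_k = dμ_k/dμ, then $h_k^2=2-2E_\mu\sqrt{p_k}$. Let P_k be the mean of P_θ(x_k) under μ_k. For each fixed model ϑ, Bayes' rule gives

$$E\big[\sqrt{p_{k+1}(\vartheta)}\ \big|\ \text{history},x_k\big]=\sqrt{p_k(\vartheta)}\,\big(1-\tfrac12h^2(P_\vartheta(x_k),P_k)\big).$$

By (4) and convexity, the squared distance here is at most 4Kℓ/n. Since $E_\mu\sqrt{p_k}\le1$, the process h_k² is a submartingale with conditional increments at most 4Kℓ/n(x_k).

Put $z_k=\min\{2,\,2d^2+2\max_{j\le k}h_j^2\}$ and z₋₁ = 0. This sequence increases, and $z_k\ge h^2(\mu_k^Z,\nu^Z)$. Let χ be independent with Pr(χ ≥ k) = γ^k. Write $\mathcal C=E\sum_{k<\tau}\gamma^kc(x_k)$. Integrating Doob's inequality over [ρ,2] gives

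$$E\sum_{k<\tau}\gamma^k(z_k-z_{k-1})\le Ez_{\tau\wedge\chi}\le2d^2+2\rho+2\log(2/\rho)\,Eh^2_{\tau\wedge\chi}\lesssim d^2+\rho+\mathcal C/\lambda.\tag{A5}$$

The last step uses Kℓ² ≤ β/λ.

*Movement of the backup.* The simulation bound

$$\|V_\theta-V_{\theta'}\|_\infty\le H\max_x\|P_\theta(x)-P_{\theta'}(x)\|_1$$

shows that e_θ varies by at most ρ within a cell. On the plausible part of each cell, replace it by the point of least absolute value in the closure of its range. Put

$$v_k=\frac n\ell\big(E_{\mu_k}e_\theta^2+E_\nu e_\theta^2\big)(x_k).$$

Then (A1) gives

$$|E_{\mu_k}e_\theta-\bar e|(x_k)\le\sqrt{2z_kv_k\ell/n}+2\rho\le\frac\beta{16n}+\frac{8\lambda}\ell z_kv_k+2\rho.\tag{A6}$$

*Summation.* Apply Lemma 3, with P the true kernel P_θ, both to θ and to a model ϑ drawn from ν. Put Ξ_θ = Ψ_θ + E_νΨ_ϑ. Absorbing $|\bar e|$ as in (8) gives

$$v_k\le2E_{\mu_k}\partial_{P_\theta}\Xi_\theta(x_k)+Cc(x_k)/\lambda .$$

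Since z_k is determined by the history, the expectation of z_k times $E_{\mu_k}\partial_{P_\theta}\Xi_\theta(x_k)$ equals that of $z_k(\Xi_\theta(s_k)-\gamma\Xi_\theta(s_{k+1}))$. Summation by parts gives

$$\sum_{k<\tau}\gamma^kz_k\big(\Xi_\theta(s_k)-\gamma\Xi_\theta(s_{k+1})\big)\le C\sum_{k<\tau}\gamma^k(z_k-z_{k-1}).$$

Using z_k ≤ 2 and (A5), we conclude that

$$E\sum_{k<\tau}\gamma^kz_kv_k\lesssim d^2+\rho+\mathcal C/\lambda.$$

Summing (A6) now bounds the left side of the lemma by

$$\Big(\frac1{16}+\frac C\ell\Big)\mathcal C+\frac{C\lambda}\ell d^2+CH\rho.$$

For large C₂, this is the stated bound. □
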